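# The Price of an Unpenalized Parametric Part: Tight Error Bounds for Semiparametric Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semiparametric support vector machine (SVM) fits the sum of a penalized kernel function and $d$ unpenalized features. We determine what the unpenalized features cost in expected classification error. If the target has kernel norm at most $B$, the natural guess is an error of order $(B^2+d)/n$, and this is correct for one feature, such as an offset. We show that for $d\ge3$ and large $n$ the worst-case error is of exact order $(B^2+d\log n)/n$, with a hard or a soft margin. The logarithm can appear even when the solution is unique and the target does not use the extra features. We also find the exact order when the parametric part carries a small penalty $\lambda$: for fixed $B$ and $d$, the factor $\log n$ becomes $\min\{\log\log(1/\lambda),\log n\}$. Finally, for separable data we give a proper learner that leaves the parametric part unpenalized and attains the optimal rate $(B^2+d)/n$. No condition on the Grammian of the features is needed.

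## 1 INTRODUCTION

We study classifiers that take the sign of a partially linear function

$$f(x)=\phi(x)^\top\theta+h(x), \tag{1}$$

where $\phi$ is a known vector of $d$ features and $h$ lies in a reproducing kernel Hilbert space. The semiparametric SVM of Smola et al. [1998] fits (1) with a penalty on $h$ alone. The usual SVM with offset is the case $\phi\equiv1$.

Huang and Szepesvári [2014] bounded the risk of partially linear models under conditions involving the smallest positive eigenvalue of the Grammian of $\phi$. They also showed that a free $\theta$ can make the expected squared loss infinite, and they recommended clipping the predictions or penalizing $\theta$. For linear least squares with bounded responses, clipping does restore an excess risk of order $d/n$ [Mourtada et al., 2021].

A classifier uses only the sign of $f$, so it is clipped from the outset. This suggests the following question.

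*Do $d$ unpenalized features cost an SVM only $d/n$ in expected error? If they cost more, how much does a small penalty help?*

There is good reason to expect the answer yes. On separable data, the hard-margin SVM has expected error $O(B^2/n)$ with the kernel part alone and $O(d/n)$ with the parametric part alone [Vapnik and Chervonenkis, 1974]. Nevertheless the answer is no. The table lists the exact worst-case orders, for large $n$ and a target of norm at most $B$.

| Method | Expected error |
|---|---|
| SVM, one unpenalized feature | $B^2/n$ |
| SVM, $d\ge3$ unpenalized features | $(B^2+d\log n)/n$ |
| SVM, $d\ge3$ features with a small penalty $\lambda$ | $(B^2+d\min\{\Lambda,\log n\})/n$ |
| Best learner, separable data | $(B^2+d)/n$ |

The quantity $\Lambda$, defined in (3), grows like $\log\log(1/\lambda)$ as $\lambda\to0$.

The closest earlier results are the leave-one-out bounds of Jaakkola and Haussler [1999], Joachims [2000] and Vapnik and Chapelle [2000], which allow at most an offset. Chen et al. [2004], Steinwart [2005] and Hush et al. [2007] also treat the offset. For the ordinary hard-margin SVM, sharp high-probability bounds are known in terms of the dimension [Bousquet et al., 2020] and of the radius-to-margin ratio [Hanneke and Kontorovich, 2026]. In our problem the dimension may be infinite, and the squared ratio is of order $B^2/\lambda$, which is infinite when $\lambda=0$. Bounds that hold uniformly over all large-margin classifiers must put a logarithm on $B^2$ [Larsen and Schalburg, 2025]. The log-determinant analysis of the second-order Perceptron [Cesa-Bianchi et al., 2005] gives a term $d\log(1/\lambda)$, for a different algorithm.

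Our main tool is a count of leave-one-out errors by their *energy*, a measure of how strongly a point affects the objective. Each energy band $(s^{3/2},s]$ with $s\le1/64$ contains at most $8d$ of the errors that have small dual variables. A random perturbation of the margins handles errors of extremely small energy. The lower bound makes errors occur in many bands at once.

Section 2 fixes the notation and Section 3 states the results. The proofs are in the Appendix.

## 2 PROBLEM SETTING AND NOTATION

Let $\psi$ map the input space into the unit ball of a separable Hilbert space, and let $\phi$ map it into the unit ball of $\mathbb R^d$. We write $h=\langle w,\psi(\cdot)\rangle$ and identify (1) with the pair $f=(w,\theta)$. For an example $z=(x,y)$ with $y\in\{-1,1\}$, put

$$a_z=y\psi(x),\qquad b_z=y\phi(x),\qquad m_z(f)=\langle w,a_z\rangle+\langle\theta,b_z\rangle .$$

For a random example $Z$, the *error* of $f$ is $R(f)=\mathbb P(m_Z(f)\le0)$, and its hinge risk is $L(f)=\mathbb E(1-m_Z(f))_+$.

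Fix $\lambda\in[0,1]$ and $C\in[1,\infty]$. Given a finite sample $S$, whose points we refer to by their indices, the SVM returns a minimizer $f_S=(w_S,\theta_S)$ of

$$F_S(f)=J(f)+2C\sum_{j\in S}(1-m_j(f))_+,\qquad J(f)=\|w\|^2+\lambda\|\theta\|^2. \tag{2}$$

The unpenalized case is $\lambda=0$. The hard margin is $C=\infty$, with $\infty\cdot0=0$. We denote the minimum by $V_S$. It is attained whenever it is finite, because (2) is a convex quadratic program that is bounded below. Ties may be broken by any measurable rule that ignores the order of the sample.

We write $f_n$ for the output on $n$ i.i.d. copies of $Z$. An index $i\in S$ is a *leave-one-out error* if $m_i(f_{S\setminus i})\le0$, and $\mathrm{loo}(S)$ is the number of such indices. For an i.i.d. sample of size $n+1$, exchangeability gives $\mathbb ER(f_n)=\mathbb E\,\mathrm{loo}(S)/(n+1)$.

Logarithms are natural, and $c_0,c_1,c_2$ are positive absolute constants. For $D\ge64$, define

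$$\Lambda=\log\Big(2+\frac{\log(1/\lambda)}{\log D}\Big), \tag{3}$$

with $\Lambda=\infty$ when $\lambda=0$.

## 3 ASSUMPTIONS AND RESULTS

### 3.1 Assumptions

We need only one assumption, which fixes the scale of the problem.

**Assumption 3.1** (Comparator). *For some $B\ge1$ there is $f^*=(w^*,\theta^*)$ with $J(f^*)+2C(n+1)L(f^*)\le B^2$.*

It implies $\mathbb EV_S\le B^2$ for i.i.d. samples of size at most $n+1$.

*Example 3.1* (Separable data). If $\lambda=0$, it suffices that $\|w^*\|\le B$ and $m_Z(f^*)\ge1$ almost surely. The vector $\theta^*$ is arbitrary.

*Remark 3.1.* If $C<\infty$, every distribution satisfies the assumption for some $B$. When $\lambda=0$, our upper bounds do not use the boundedness of $\phi$.

### 3.2 Results

The first result is deterministic.

**Theorem 3.1.** *Let $S$ be any sample with $V_S<\infty$.*

*(i) If $\lambda>0$, then $\mathrm{loo}(S)\le DV_S+32\,d\Lambda$ for every $D\ge64$.*

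*(ii) If $d\le1$, then $\mathrm{loo}(S)\le64V_S+2$ for every $\lambda\in[0,1]$.*

Part (ii) extends the known behavior of the offset to an arbitrary single feature. Part (i) diverges as $\lambda\to0$, but in expectation the growth stops at $\log n$.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $d\ge1$ and $n\ge2$, and take $D=64+d/B^2$ in (3). For all $\lambda\in[0,1]$ and $C\in[1,\infty]$,*

$$\mathbb ER(f_n)\le c_1\,\frac{B^2+d\min\{\Lambda,\log n\}}{n}.$$

No logarithm multiplies $B^2$. The next theorem shows that the bound is tight jointly in $B$, $d$, $\lambda$ and $n$.

**Theorem 3.3.** *Let $d\ge3$, $B\ge4$, $C\in[1,\infty]$, $0\le\lambda\le\min\{1,B^2/d\}$ and $n\ge c_0+d^2+2B^2$. Take $D=64+d/B^2$. For every tie-breaking rule, there are feature maps and a distribution satisfying Assumption 3.1 with $L(f^*)=0$ such that*

$$\mathbb ER(f_n)\ge c_2\,\frac{B^2+d\min\{\Lambda,\log n\}}{n}.$$

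*If $\min\{\Lambda,\log n\}\ge10$, the lower bound $c_2d\min\{\Lambda,\log n\}/n$ can be obtained with $\theta^*=0$.*

*Example 3.2* (Three useless features). Take $B=4$, $d=3$ and $\lambda=0$. For each large $n$, Theorem 3.3 gives a problem that the kernel part solves by itself. Without the parametric part, the SVM has expected error $O(1/n)$. With it, the error is of order $(\log n)/n$. The errors occur on samples where (2) has a unique minimizer, so no tie-breaking rule helps.

*Remark 3.2.* The two theorems quantify the advice to penalize $\theta$. Fix $B$ and $d\ge 3$, and let $p>0$. A penalty $\lambda=n^{-p}$ lowers the worst-case price per feature from $\log n$ to $\log\log n$. A penalty $\lambda=\exp(-n^p)$ gives the same order as no penalty.

The logarithm is a defect of the SVM. Another learner avoids it while still predicting with a function of the form (1).

**Theorem 3.4.** *There is a learner that returns $\hat f=(\hat w,\hat\theta)$, does not use $B$, and has the following property. Suppose that $\|w^*\|\le B$ and $m_Z(w^*,\theta^*)\ge1$ almost surely, with $\theta^*$ arbitrary. Let $k=\lfloor8B^2\rfloor+3d$, $n>2k$ and $0<\delta<1$. With probability at least $1-\delta$,*

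$$R(\hat f)\le\frac{2\,(k\log4+\log(1/\delta))}{n-2k}.$$

Integrating the tail gives expected error $O((B^2+d)/n)$. This is optimal by the argument that opens Appendix D. The learner adds a minimax concave penalty [Zhang, 2010] to the *dual* variables of the SVM.

## 4 CONCLUSIONS AND FUTURE WORK

Leaving the parametric part unpenalized has a cost even when large predictions do no harm. From three features on, the cost is a factor $\log n$ on the parametric term, and a small penalty replaces it by an iterated logarithm.

Several cases remain open. We do not know whether the logarithm is necessary for $d=2$, and our lower bound requires $n\ge d^2$. For noisy data, Theorem 3.2 contains a multiple of the hinge risk of the comparator, so it is not an excess risk bound. Finally, the learner of Theorem 3.4 solves a nonconvex problem, and we do not know whether it can be implemented efficiently.

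## A Appendix

We first collect the lemmas that are used more than once. Fix a sample with $V_S<\infty$. The optimality conditions for (2) give finite multipliers $\alpha_j\in[0,C]$ such that

$$w_S=\sum_j\alpha_ja_j,\quad \lambda\theta_S=\sum_j\alpha_jb_j,\quad \alpha_j=0\text{ if }m_j(f_S)>1,\quad \alpha_j=C\text{ if }m_j(f_S)<1. \tag{4}$$

Define

$$\beta_j(f)=\alpha_j(m_j(f)-1)_++(C-\alpha_j)(1-m_j(f))_+\ge0 .$$

**Lemma A.1.** *If $(f_S,\alpha)$ satisfies (4), then for every $f$ and every $i\in S$,*

$$F_S(f)-F_S(f_S)=J(f-f_S)+2\sum_j\beta_j(f), \tag{5}$$

$$F_{S\setminus i}(f)-F_{S\setminus i}(f_S)=J(f-f_S)+2\sum_{j\ne i}\beta_j(f)+2\alpha_im_i(f-f_S). \tag{6}$$

*In particular, (4) is sufficient for optimality. Moreover, $\sum_j\alpha_j\le V_S$.*

*Proof.* By (4),

$$J(f)-J(f_S)=J(f-f_S)+2\sum_j\alpha_jm_j(f-f_S),$$

and $C(1-m_j(f_S))_+=\alpha_j(1-m_j(f_S))$. Adding the increment of the $j$th loss term to $2\alpha_jm_j(f-f_S)$ therefore gives $2\beta_j(f)$. This proves (5) and (6). Finally, $J(f_S)=\sum_j\alpha_jm_j(f_S)$, so $\sum_j\alpha_j=J(f_S)+C\sum_j(1-m_j(f_S))_+\le V_S$. □

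Let $\delta_i=f_{S\setminus i}-f_S=(\delta_i^w,\delta_i^\theta)$. The *energy* of $i$ is $\omega_i=-\alpha_im_i(\delta_i)$. The left side of (6) is nonpositive at $f=f_{S\setminus i}$, so

$$J(\delta_i)+2\sum_{j\ne i}\beta_j(f_{S\setminus i})\le2\omega_i. \tag{7}$$

Call a leave-one-out error $i$ *light* if $\alpha_i\le1/64$. A light error has $m_i(f_S)\ge1$ by (4). Hence

$$-m_i(\delta_i)\ge1\qquad\text{and}\qquad\omega_i\ge\alpha_i. \tag{8}$$

The next proof adapts the standard rank bound that compares a trace with a Frobenius norm [see Alon, 2009].

**Lemma A.2** (One band). *Let $0<s\le1/64$. At most $8d$ leave-one-out errors satisfy both $\alpha_i\le s$ and $\omega_i>s^{3/2}$.*

*Proof.* Let $I$ be the set of these errors and let $k=|I|$. Each $j\in I$ has $0<\alpha_j\le C/2$. Thus $m_j(f_S)=1$ and $\beta_j(f_{S\setminus i})\ge\alpha_j|m_j(\delta_i)|$. Define

$$M_{ij}=-\alpha_jm_j(\delta_i)/\omega_i,\qquad i,j\in I.$$

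The diagonal entries equal 1. By (7), the absolute values of the other entries in each row sum to at most 1. Therefore $\|M\|_F^2\le2k$.

Write $M=P+E$, where

$$P_{ij}=-\langle\delta_i^\theta/\omega_i,\alpha_jb_j\rangle,\qquad E_{ij}=-\langle\delta_i^w/\omega_i,\alpha_ja_j\rangle .$$

The matrix $P$ has rank at most $d$. By (7), $\|\delta_i^w/\omega_i\|\le\sqrt2\,s^{-3/4}$, and also $\|\alpha_ja_j\|\le s$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, so $\|E\|_*\le\sqrt2\,s^{1/4}k\le k/2$.

Let $\Pi$ be the orthogonal projection onto the column space of $P$. Then

$$k=\operatorname{tr}M=\operatorname{tr}(\Pi M)+\operatorname{tr}((\mathrm{Id}-\Pi)E)\le\sqrt{2dk}+k/2,$$

which gives $k\le8d$. □

**Lemma A.3** (All bands). *Let $D\ge64$ and $0<\eta<1$. The number of leave-one-out errors with $\alpha_i>1/D$ or $\omega_i\ge\eta$ is at most*

$$DV_S+8d+20d\log\Big(1+\frac{\log(1/\eta)}{\log D}\Big).$$

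*Proof.* By Lemma A.1, at most $DV_S$ indices have $\alpha_i>1/D$. Put $s_l=D^{-(3/2)^l}$, and let $l_*$ be the least positive integer with $s_{l_*}<\eta$. Then $l_*\le1+2.5\log(1+\log(1/\eta)/\log D)$.

For an error with $\alpha_i\le1/D$ and $\omega_i\ge\eta$, take the least $l\ge0$ with $\omega_i>s_{l+1}$. We have $l<l_*$. Also $\alpha_i\le s_l$: this holds by assumption if $l=0$, and by (8) otherwise. Apply Lemma A.2 for each $l$. □

## B The Proof of Theorem 3.1

*Part (i).* For a light error, (8), the Cauchy–Schwarz inequality and (7) give

$$1\le m_i(\delta_i)^2\le(1+1/\lambda)J(\delta_i)\le4\omega_i/\lambda .$$

So Lemma A.3 with $\eta=\lambda/4$ counts every error. The count is at most $DV_S+8d+20d\Lambda\le DV_S+32d\Lambda$.

*Part (ii).* We may assume $d=1$. At most $64V_S$ errors are not light. For a light error $i$, let $g_i=(w_i,\theta_i)$ be the point of the segment from $f_S$ to $f_{S\setminus i}$ with $m_i(g_i)=0$. By convexity and (6),

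$$J(g_i-f_S)+2\sum_{j\ne i}\beta_j(g_i)\le2\alpha_im_i(f_S)=2\alpha_i\le1/32 .$$

Hence $\|w_i-w_S\|<1/4$, and $m_j(g_i)>3/4$ for every other light error $j$. With $u_j=\langle w_S,a_j\rangle$, this gives

$$u_i+\theta_ib_i<1/4,\qquad u_j+\theta_ib_j>1/2 .$$

Exchanging $i$ and $j$ and subtracting, we get $(\theta_j-\theta_i)b_i>0>(\theta_j-\theta_i)b_j$. So any two light errors satisfy $b_ib_j<0$, and there are at most two of them. □

## C The Proof of Theorem 3.2

The bound with $\Lambda$ follows by taking expectations in Theorem 3.1(i). It remains to prove the bound with $\log n$. We compare the SVM with a randomized companion predictor, which is used only in the analysis.

Let $\tau=1/(48n)$. Attach to each index $j$ an independent variable $U_j$, uniform on $[\tau/2,\tau]$. For an index set $I$ and thresholds $c=(c_j)$, let $\vartheta_I(c)$ be the minimizer of least norm of

$$G_I(\theta;c)=\lambda\|\theta\|^2+2C\sum_{j\in I}(c_j-\langle\theta,b_j\rangle)_+ ,$$

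whenever the minimum is finite. For a sample $A$, define

$$c_j^A=1-U_j-\langle w_A,a_j\rangle,\qquad \tilde f_A=(w_A,\vartheta_A(c^A)).$$

The thresholds $c_j^A$ are defined for indices outside $A$ too. Since $0\le U_j\le\tau$,

$$F_A\Big(\frac{\tilde f_A}{1-\tau}\Big)\le\frac{\|w_A\|^2+\min_\theta G_A(\theta;c^A)}{(1-\tau)^2}\le\frac{V_A}{(1-\tau)^2}. \tag{9}$$

Now let $A$ be the training sample of size $n$. Split $\{z:m_z(f_A)\le0\}$ into the part $W_1$ where $m_z(\tilde f_A)<1-\tau$ and the remainder $W_2$. Let $p_1$ and $p_2$ be their probabilities under the law of $Z$. Then $R(f_n)=p_1+p_2$, and the next two lemmas complete the proof.

**Lemma C.1.** $\mathbb Ep_1=O\big((B^2+d\log\log(8n))/n\big)$.

*Proof.* Fix a sample $S$ of size $N=n+1$ with $V_S<\infty$. Call $i$ *critical* for $c\in\mathbb R^N$ if $\vartheta_{S\setminus i}(c)$ exists and $\langle\vartheta_{S\setminus i}(c),b_i\rangle<c_i$.

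We claim that almost surely at most $2V_S+d$ indices are critical for $c=c^S$. Put $\vartheta=\vartheta_S(c)$ and consider three kinds of indices.

- Suppose $\langle\vartheta,b_i\rangle>c_i$. Then $G_S$ and $G_{S\setminus i}$ agree near $\vartheta$. By convexity, $\vartheta$ is also the least-norm minimizer of $G_{S\setminus i}$, so $i$ is not critical.
- Almost surely at most $d$ indices have $\langle\vartheta,b_i\rangle=c_i$. Indeed, $d+1$ such equalities put $c$ in one of finitely many proper subspaces, and $c$ has a density.
- No index has $\langle\vartheta,b_i\rangle<c_i$ if $C=\infty$. If $C<\infty$, let $\tilde\alpha$ be the multipliers of $\vartheta$, so that each such index has $\tilde\alpha_i=C\ge1$. By (4), $\alpha$ is a multiplier vector for the thresholds $c+U$. Thus $2\tilde\alpha$ and $2\alpha$ are subgradients of the convex function $\min_\theta G_S(\theta;\cdot)$ at $c$ and $c+U$. Monotonicity gives $\sum_j\tilde\alpha_jU_j\le\sum_j\alpha_jU_j$, and so $\sum_j\tilde\alpha_j\le2V_S$.

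This proves the claim.

By exchangeability, $N\,\mathbb Ep_1$ is the expected number of leave-one-out errors $i$ with $m_i(\tilde f_{S\setminus i})<1-\tau$. Any such $i$ is critical for $c^{S\setminus i}$. Put $\eta=\tau^2/(8N^4)$. By Lemma A.3 with $D=64$, at most $64V_S+O(d\log\log(8n))$ errors have $\omega_i\ge\eta$.

For the others we compare shifted uniform distributions, as in Kalai and Vempala [2005]. If $\omega_i<\eta$, then (7) shows that $c^{S\setminus i}-c^S$ is a fixed vector whose entries are at most $\sqrt{2\eta}$ in absolute value. The total variation distance between the laws of $c^{S\setminus i}$ and $c^S$ is therefore at most $2N\sqrt{2\eta}/\tau=1/N$. Hence

$$\sum_{i:\,\omega_i<\eta}\mathbb P_U(i\text{ is critical for }c^{S\setminus i})\le1+\sum_i\mathbb P_U(i\text{ is critical for }c^S)\le1+2V_S+d .$$

Take expectations over $S$ and use $\mathbb EV_S\le B^2$. □

**Lemma C.2.** $\mathbb Ep_2=O\big((B^2+d\log n)/n\big)$.

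*Proof.* We count subsets of a pooled sample. This is a form of the classical ghost sample argument; see Høgsgaard [2026] for a recent use.

Let $r=\lceil d\log(2n+1)\rceil$. We may assume $r\le n$, since otherwise the claim is trivial. Draw a fresh sample $H$ of size $r$ and put $T=A\cup H$. Define

$$Q(\theta)=\{j\in T:\langle w_T,a_j\rangle+\langle\theta,b_j\rangle\le1/4\}.$$

For fixed $T$, these sets form a class of VC dimension at most $d$. By Sauer's lemma there are at most $(2n+1)^d\le e^r$ of them.

Suppose that $V_A\le n$ and that all points of $H$ lie in $W_2$. Then $\tilde f_A/(1-\tau)$ has no hinge loss on $H$, so (9) gives $V_T\le V_A/(1-\tau)^2$. By (5),

$$\|w_T-w_A\|^2\le F_A(f_T)-V_A\le V_T-V_A\le3\tau n=1/16 .$$

It follows that $H\subseteq Q(\theta_A)$. Moreover, every $j\in A\cap Q(\theta_A)$ has $m_j(f_A)\le1/2$, and so contributes at least 1 to $V_A$. Thus $|Q(\theta_A)|\le r+V_A$.

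Call an $r$-subset $H'\subseteq T$ *covered* if $H'\subseteq Q(\theta)$ and $|Q(\theta)|\le r+V_{T\setminus H'}$ for some $\theta$. Summing over the distinct sets $Q=Q(\theta)$ of size at least $r$,

$$\sum_{H'\text{ covered}}(r+V_{T\setminus H'})^{-r}\le\sum_Q\binom{|Q|}{r}|Q|^{-r}\le\frac{e^r}{r!}.$$

Let $\xi=p_2\mathbb I\{V_A\le n\}/(r+V_A)$. Given $A$ and $U$, all of $H$ lies in $W_2$ with probability $p_2^r$. By exchangeability,

$$\mathbb E\xi^r\le\mathbb E\,\frac{\mathbb I\{H\text{ is covered}\}}{(r+V_A)^r}\le\frac{e^r}{r!\binom{n+r}{r}}\le\Big(\frac en\Big)^r .$$

Markov's inequality gives $\mathbb P(\xi>e^2/n)\le e^{-r}\le1/n$ and $\mathbb P(V_A>n)\le B^2/n$. Therefore $\mathbb Ep_2\le(e^2(r+B^2)+1+B^2)/n$. □

## D The Proof of Theorem 3.3

We start with the standard bound of order $(B^2+d)/n$, which holds for every learner. Take $m=\lfloor B^2\rfloor$ points with orthonormal $\psi$ and $\phi=0$, or $m=d$ points with orthonormal $\phi$ and $\psi=0$. Since $\lambda d\le B^2$, every labeling satisfies Assumption 3.1 with $L(f^*)=0$. Give mass $1/n$ to each of $m-1$ points and the rest to the last one. Under a random labeling, an unseen point is misclassified with probability at least $1/2$. So some labeling gives expected error at least $(m-1)/(8n)$.

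It remains to obtain error of order $dk/n$ with $\theta^*=0$ when

$$k=\lfloor\min\{\Lambda,\log n\}/10\rfloor\ge1 .$$

We arrange rare examples on a binary tree of depth $k$. The SVM will follow a path that turns right at examples it has seen and left at examples it has not seen. It will misclassify the example at every left turn.

Put

$$\varepsilon=\frac{2^{-k}}{4D}\le2^{-k-8},\qquad s_j=\varepsilon^{5^{j-1}}\ \ (1\le j\le k),\qquad K=s_k^{-4},\qquad\mu=\lambda K^2 .$$

We will use $\sum_{i>j}s_i^t\le2s_j^{5t}$ for $t\ge1$. Since $\log(1/\varepsilon)\le(k+1)\log D$, we have

$$\log(2/s_k^{12})\le10^{k+1}\log D\le(e^{10k}-2)\log D\le\log(1/\lambda).$$

Hence $\mu\le s_k^4/2$. Also $2^k\le n^{1/4}$.

### D.1 A Tree in Three Parametric Dimensions

*Nodes* are binary strings of length less than $k$, and *leaves* are strings of length $k$. We write $u\succeq v$ if $v$ is a prefix of $u$. A node $v$ has level $j=|v|+1$, and we set $s_v=s_j$. Let $\kappa_v$ be the midpoint of the dyadic interval of length $2^{1-j}$ in $[0,1]$ with address $v$. Let $\kappa_v'=\kappa_v-2^{-j-1}$.

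Take orthonormal vectors $e_v$ indexed by the nodes. For a string $u$, let $\mathcal T(u)=\{v:u\succeq v1\}$ be its set of right turns. For nodes $v$, strings $u$ and leaves $\ell$, define

$$g_v=s_v^3(0,1,\kappa_v),\qquad\theta_u=(1,x_u,y_u)=(1,0,0)+\sum_{v\in\mathcal T(u)}g_v,$$

$$w^\circ=\sum_vs_v^2e_v,\qquad w_\ell=w^\circ+\sum_{v\in\mathcal T(\ell)}s_v^2e_v .$$

For a node $v$ of level $j$, put

$$\bar b_v=2^{j+2}s_v^{-3}\,(\kappa'_vx_{v1}-y_{v1},\,-\kappa_v',\,1).$$

Then

$$\langle\bar b_v,\theta_{v1}\rangle=0,\qquad\langle\bar b_v,g_u\rangle=2^{j+2}(s_u/s_v)^3(\kappa_u-\kappa_v'),\qquad\langle\bar b_v,g_v\rangle=2. \tag{10}$$

Finally, define

$$\bar a_v=-\sum_{\text{nodes }u\succeq v1}\langle\bar b_v,g_u\rangle s_u^{-2}e_u,\qquad r_v(w,\theta)=\langle\bar a_v,w-w^\circ\rangle+\langle\bar b_v,\theta\rangle .$$

We abbreviate the value of a function at $(w_\ell,\theta_\ell)$ by writing its argument as $\ell$.

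**Lemma D.1.** *Let $v$ be a node and $\ell$ a leaf.*

*(i) If $\ell\succeq v1$, then $r_v(\ell)=0$.*

*(ii) If $\ell\succeq v0$, then $r_v(\ell)<-1$.*

*(iii) Otherwise $0\le r_v(\ell)\le2^{k+3}(s_p/s_v)^3$, where $p$ is the longest common prefix of $v$ and $\ell$.*

*Proof.* In case (i), the term with $\bar a_v$ cancels $\langle\bar b_v,\theta_\ell-\theta_{v1}\rangle$ exactly. In the other two cases that term is zero, so $r_v(\ell)=\langle\bar b_v,\theta_\ell-\theta_{v1}\rangle$.

In case (ii), $\theta_\ell-\theta_{v1}$ is $-g_v$ plus at most one $g_u$ from each deeper level. By (10), $r_v(\ell)\le-2+2^{k+3}s_v^{12}<-1$.

In case (iii), $\theta_\ell-\theta_{v1}$ is $\pm g_p$ plus at most two terms $\pm g_u$ from each level deeper than that of $p$. The sign of $g_p$ is positive exactly when $v\succeq p0$, that is, when $\kappa'_v<\kappa_p$. So, with $j$ the level of $v$,

$$r_v(\ell)=2^{j+2}(s_p/s_v)^3\big(|\kappa_p-\kappa_v'|+\rho\big),\qquad|\rho|\le4s_p^{12}\le2^{-k-1}.$$

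Since $2^{-k-1}\le|\kappa_p-\kappa'_v|\le1$, the claim follows. □

For each leaf we now add a constraint that will certify its optimality:

$$h_\ell(w,\theta)=\langle w_\ell,w-w_\ell\rangle+\mu\langle\theta_\ell,\theta-\theta_\ell\rangle-3\sum_{v\in\mathcal T(\ell)}s_v^4\,r_v(w,\theta). \tag{11}$$

**Lemma D.2.** *For all leaves $\ell,\ell'$, we have $h_\ell(\ell')\ge0$, with equality if $\ell'=\ell$.*

*Proof.* The equality follows from Lemma D.1(i). For $\ell'\ne\ell$, let $p$ be the longest common prefix, and group the first and third terms of (11) by node.

Nodes at levels above $p$ contribute zero. The node $p$ contributes $s_p^4$ if $\ell\succeq p0$. If $\ell\succeq p1$, it contributes $-2s_p^4-3s_p^4r_p(\ell')\ge s_p^4$.

At a deeper level $j$, only a node of $\mathcal T(\ell)$ can contribute a negative amount, and there is at most one such node. By Lemma D.1(iii), it contributes at least

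$$-2s_j^4-3\cdot2^{k+3}s_js_p^3\ge-2^{k+5}s_js_p^3 .$$

These amounts sum to at least $-2^{k+6}s_p^8\ge-s_p^4/2$. The second term of (11) is at least $-\mu\ge-s_p^4/2$. □

The affine map $\Theta(w)=(1,0,0)+\sum_vs_v^{-2}\langle w-w^\circ,e_v\rangle g_v$ satisfies $\Theta(w_\ell)=\theta_\ell$. We call the functions $r_v$ *rare constraints*. The *anchors* are the functions $h_\ell/\varepsilon$ and the six functions $\pm(\theta-\Theta(w))_i/4$, $i=1,2,3$.

Each of these functions has the form $\langle a,w\rangle+\langle b,\theta\rangle-c$. From (10) we get $\|\bar a_v\|\le2^{2k+2}\varepsilon^2$. We also have $\|\bar b_v\|\le2^{k+3}s_v^{-3}$, $\|w^\circ\|\le\|w_\ell\|\le2^{k+1}\varepsilon^2$ and $\|\theta_\ell\|^2\le2$. This gives the following upper bounds.

| Function | $\lVert a\rVert$ | $\lvert c\rvert$ | $\lVert b\rVert$ |
|---|---|---|---|
| $r_v$ | $2^{2k+2}\varepsilon^2$ | $2^{3k+3}\varepsilon^4$ | $2^{k+3}s_k^{-3}$ |
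| $h_\ell/\varepsilon$ | $2^{k+2}\varepsilon$ | $2^{2k+3}\varepsilon^3$ | $2^{k+6}$ |
| $\pm(\theta-\Theta(w))_i/4$ | $2^k\varepsilon$ | $1/4$ | $1/4$ |

In every case $\|a\|\le1/2$, $|c|\le1/2$ and $\|b\|\le K$.

### D.2 The Distribution and the SVM Solution

Take $q=\lfloor d/3\rfloor$ copies of the construction, called blocks, on orthogonal coordinates. Add one further orthonormal kernel direction $e_\star$. Turn each function $\langle a,w\rangle+\langle b,\theta\rangle-c$ into an example $z$ with label $+1$ and

$$a_z=a+\frac{2(1-c)}{B}\,e_\star,\qquad b_z=b/K .$$

Both vectors have norm at most 1, because $B\ge4$. Add also a *base example* with $a_z=2e_\star/B$ and $b_z=0$. The predictor $f^*=(Be_\star,0)$ has margin at least 1 on every example, so Assumption 3.1 holds with $\theta^*=0$.

Give mass $1/n$ to each rare example and mass $1/4$ to the base example. Spread the remaining mass, which is at least $1/4$, evenly over the anchors. There are $q(2^k+6)\le2n^{3/4}$ anchors. Let $\mathcal E$ be the event that the sample contains every anchor and at least $n/8$ copies of the base example. For $c_0$ large enough, $\mathbb P(\mathcal E)\ge31/32$.

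In each block, walk down from the root. At node $v$, move to $v1$ if the rare example of $v$ is in the sample, and to $v0$ otherwise. Let $\ell$ be the leaf reached. Let $f$ have coordinate $B/2$ along $e_\star$, coordinates $(w_\ell,K\theta_\ell)$ in each block, and zero elsewhere. The margin of $f$ on the example of a function is 1 plus the value of that function at $\ell$.

**Lemma D.3.** *On $\mathcal E$, every minimizer of (2) has the same margin as $f$ on every example.*

*Proof.* By Lemmas D.1 and D.2, every sampled example has margin at least 1. We construct multipliers that satisfy (4).

In each block, give multiplier $\varepsilon$ to one copy of the anchor $h_\ell/\varepsilon$. Give multiplier $3s_v^4$ to one copy of the rare example of each $v\in\mathcal T(\ell)$. All these examples are sampled and have margin exactly 1. By (11),

$$\nabla h_\ell+3\sum_{v\in\mathcal T(\ell)}s_v^4\nabla r_v=(w_\ell,\mu\theta_\ell).$$

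Since $\mu=\lambda K^2$, this is (4) on the coordinates of the block.

Along $e_\star$, (4) requires the base examples to carry total weight $B^2/4-\sum\alpha(1-c)$, where the sum runs over the multipliers just assigned. That sum lies between 0 and $3q\varepsilon\le B^2/4$. As $B^2/4\le n/8$, the weight can be spread over the copies of the base example with each multiplier at most $1\le C$. Give all other points multiplier zero. Then (4) holds.

By (5), any minimizer $f'$ has the same kernel part as $f$ and satisfies $\beta_j(f')=0$ for all $j$. In particular, $f'$ has margin at least 1 on the six anchors defined by $\Theta$ in each block. This forces its parametric coordinates in that block to equal $K\theta_\ell$. □

By Lemma D.1(ii), on $\mathcal E$ the SVM misclassifies the rare example at every left turn.

To count the left turns in a block, condition on the positions in the sample of the rare examples already examined by the walk. Each remaining sample point equals the next rare example with probability at most $1/(n-k)\le2/n$. So each turn is a left turn with probability at least $(1-2/n)^n\ge1/16$. There are $qk$ turns in total, and therefore

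$$\mathbb ER(f_n)\ge\frac{qk}{n}\Big(\frac1{16}-\frac1{32}\Big)\ge\frac{dk}{160\,n}.$$

Taking the worse of this distribution and the standard ones proves the theorem. □

## E The Proof of Theorem 3.4

We use the stable compression theorem of Bousquet et al. [2020], in the form stated by Hanneke and Kontorovich [2021].

**Theorem E.1.** *Suppose that a learner classifies its training sample correctly. Suppose also that each sample has a subsequence of at most $k$ points such that the output is the same on every subsequence containing it. Then for $n>2k$, with probability at least $1-\delta$, the error is at most $2(k\log4+\log(1/\delta))/(n-2k)$.*

Restrict the example space to $\{z:m_z(f^*)\ge1\}$, which has probability one. Let

$$\zeta(t)=\begin{cases}t/2+t^2,&0\le t\le1/4,\\ t-1/16,&t\ge1/4.\end{cases}$$

This function is continuously differentiable, with $\zeta(t)\le t$ and $\zeta'(t)\ge1/2$. The learner maximizes

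$$\Psi(\alpha)=\sum_j\zeta(\alpha_j)-\frac12\Big\|\sum_j\alpha_ja_j\Big\|^2\qquad\text{subject to}\quad\alpha\ge0,\quad\sum_j\alpha_jb_j=0 .$$

It takes the lexicographically largest maximizer $\alpha$ and sets $\hat w=\sum_j\alpha_ja_j$. It then takes the $\hat\theta$ of least norm for which $m_j(\hat w,\hat\theta)\ge1/2$ for all $j$.

*The learner is well defined.* Every feasible $\alpha$ satisfies

$$\sum_j\alpha_j\le\sum_j\alpha_jm_j(f^*)\le B\Big\|\sum_j\alpha_ja_j\Big\| .$$

So $\Psi(\alpha)\ge0$ implies $\sum_j\alpha_j\le2B^2$, and the maximizers form a nonempty compact set. At a maximizer, the first-order conditions give a vector $\theta$ with $\langle\hat w,a_j\rangle+\langle\theta,b_j\rangle\ge\zeta'(\alpha_j)\ge1/2$ for all $j$. Hence $\hat\theta$ exists and the sample is classified correctly.

*The maximizer is sparse.* At most $8B^2$ coordinates of $\alpha$ are $1/4$ or larger. Let $I=\{j:0<\alpha_j<1/4\}$. For $u\in\mathbb R^I$ with $\sum_ju_jb_j=0$, the point $\alpha+tu$ is feasible for small $|t|$. Second-order optimality then gives $\|\sum_ju_ja_j\|^2\ge2\|u\|^2$. Such vectors $u$ form a space of dimension at least $|I|-d$. Taking the trace of the Gram matrix of $(a_j)_{j\in I}$,

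$$|I|\ge\sum_{j\in I}\|a_j\|^2\ge2(|I|-d).$$

Thus $|I|\le2d$.

*The learner is stable.* By the optimality conditions and Carathéodory's theorem for cones, $\hat\theta$ is a nonnegative combination of at most $d$ vectors $b_j$ whose constraints are tight. These points and the support of $\alpha$ form a subsequence of size at most $k$.

Consider any subsequence that contains it. Its feasible vectors, padded with zeros, are feasible for the full sample and include $\alpha$. So $\alpha$ is still the lexicographically largest maximizer, and $\hat w$ is unchanged. The optimality conditions for $\hat\theta$ still hold, so $\hat\theta$ is unchanged too. Theorem E.1 completes the proof. □
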